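# One Hidden Bit Prevents Causal Imitation in Markov Decision Processes: a Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator can fall short of an expert who acts on information missing from the demonstrations. Ruan, Zhang, Di and Bareinboim (2024) proved that every positive demonstration distribution is compatible with a Markov Decision Process (MDP) in which all imitating policies lose to the expert. Their construction, like the worst case behind later causal Bellman bounds, can require $\log_2|\mathcal X|$ hidden bits per step for an action set $\mathcal X$. We show that one bit per step always suffices, and that no smaller amount does. We then determine the exact trade-off with the size of the loss. If the expert's query has $k$ possible answers and the effective horizon is $H$, a fraction $(k-2)/(k-2+H)$ of the unrestricted worst-case gap can be forced. This fraction is optimal for every $k$ and $H$. Finally, for an expert who passively receives a signal, two bits of entropy always suffice, although no fixed number of signal values does.

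## 1 Introduction

An apprentice who copies a cook's every move may still spoil the dish, because the cook tasted it first. In imitation learning, such unrecorded observations are *unobserved confounders* [12]. Ruan et al. [11, Thm. 1] showed that they rule out guarantees of expert performance in MDPs, whatever positive distribution the demonstrations follow.

For illustration, take a bandit with $K$ arms in which the expert plays uniformly and always earns 1. The worst-case model of [11] has one paying arm per round, known to the expert, so an imitator earns $1/K$. This explanation credits the expert with $\log_2K$ hidden bits. A practitioner might instead believe that the records omit very little, and hope that this belief makes imitation possible for suitable data.

Partial identification offers two lines of work on this question. The first leaves the confounder unrestricted. Building on Manski's bounds [10], Li, Zhang and Bareinboim [9] give a Bellman equation for the value that can be guaranteed. Alvarez and Ferrando [1] prove sharpness of such recursions over finite horizons. The second line restricts the confounder's influence on propensities [8], its entropy [6], or its cardinality [7, 13], and derives bounds for a given distribution. The closest of these is Jiang, Wei and Kocaoglu [6], who bound individual causal effects through mutual information. To our knowledge, neither line determines how much hidden information makes *all* policies lose simultaneously on *every* positive distribution.

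This paper answers that question. (1) We prove the theorem of [11] with an expert who asks one yes/no question per step, and give a quantitative version for $k$ answers. (2) We prove that both the single bit and the quantitative constant are optimal. (3) For passive signals, we give a universal entropy bound and a sharp threshold on the number of values. Table 1 lists the results. Proofs appear in Appendices A and B.

| Hidden resource per step | Achievable on every positive distribution | Converse |
|---|---|---|
| Unrestricted [11] | All policies lose | — |
| One bit | All policies lose (Thm. 1) | Less does not suffice (Thm. 2) |
| Query with $k$ answers | Fraction $\frac{k-2}{k-2+H}$ of the worst gap (Thm. 1) | Fraction is optimal (Thm. 2) |
| Signal with $m$ values | All policies lose if overlap is at least $(m-1)^{-m}$ (Thm. 3) | $m-1$ values do not suffice (Thm. 4) |

Table 1: The results of this paper and the theorem they strengthen.

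### 1.1 Preliminaries

The state space $\mathcal S$ and action space $\mathcal X$ are finite, with $|\mathcal X|\ge2$. Rewards lie in $[0,1]$, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. Information is measured in bits, $h$ is the binary entropy, and $|A|$ is the length of a set $A\subseteq\mathbb R$. We use the data-processing, Fano and Gibbs inequalities [3].

Demonstrations are described by a kernel $P$ giving the law of the action, reward and next state $(X,Y,S')$ at each state $s$. We call $P$ *positive* if
$$\mathbb E[Y\mathbb 1\{X=x\}\mid s]>0\quad\text{for all }s,x.$$
The full-support assumption of [11] implies this unless the only reward is zero. Every distribution in our converse theorems has full support on a finite alphabet. The *overlap* of $P$ is $\min_{s,x}P(x\mid s)$.

## 2 Challenges of Limited Confounding

At each step, a model $M$ draws fresh, independent variables $U$ and $N$. The environment responds to action $x$ at state $s$ with
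$$Y=f_Y(s,x,U),\qquad S'=f_S(s,x,U).$$
The expert's action is a function of $(s,U,N)$, so $N$ is its private randomness. This is the model class of [11, Fig. 2b], with that randomness written separately. The model is *compatible* with $P$ if the expert generates $P$.

An imitating policy $\pi$ may be randomized, depend on the observed history, and be chosen with full knowledge of $M$. It cannot see the current $U$. Its expected discounted return is $V_\pi(s;M)$. The expert's is $V(s)$, which depends only on $P$.

**Definition 1 (Hidden information).** A model has

- *information at most $\beta$* if $I(X;U\mid S=s)\le\beta$ for every $s$;
- a *$k$-answer query* if $X=f_X(s,Z,N)$, where $Z=f_Z(s,U,N)\in\{1,\dots,k\}$;
- an *$m$-valued signal* if it has an $m$-answer query in which $f_Z$ does not depend on $N$.

A $k$-answer query has information at most $\log_2k$, since at each state $I(X;U)\le I(Z,N;U)=I(Z;U\mid N)$. Likewise, the information of a signal is at most its entropy.

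**The unrestricted benchmark.** For $\phi:\mathcal S\to\mathbb R$, define
$$\mathcal L\phi(s)=\max_x\Big\{\mathbb E\big[(Y+\gamma\phi(S'))\mathbb 1\{X=x\}\mid s\big]+\gamma\big(1-P(x\mid s)\big)\min\phi\Big\},$$
and let $\underline V$ be its fixed point. By [9, Prop. 3.1], the optimal value in every compatible model is at least $\underline V$. We measure losses against the worst-case gap
$$\Delta=\max_s\big(V(s)-\underline V(s)\big).$$

The construction in [11] puts every action at its Manski lower bound, so an action pays zero whenever the expert would not have chosen it. If observed rewards are always nonzero, $U$ then determines $X$. The information is the full entropy of the action.

### 2.1 Imitation with a Single Hidden Query

Our main result shows that the information needed does not grow with the problem.

**Theorem 1.** *For every positive $P$ and every integer $k\ge2$, there is a compatible model $M$ with a $k$-answer query such that, for every policy $\pi$ and state $s$,*
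$$V_\pi(s;M)<V(s)\qquad\text{and}\qquad V_\pi(s;M)\le\underline V(s)+\frac{H}{H+k-2}\,\Delta. \tag{1}$$

In other words, the conclusion of [11, Thm. 1] holds even if the expert is known to ask just one yes/no question per step. With $k$ answers, at a state attaining $\Delta$, every policy loses at least $\frac{k-2}{k-2+H}\Delta$. The fraction does not depend on the numbers of states and actions or on the overlap.

**Example 1 (Single-stage MDP).** An expert plays actions $0,1,2$ with probabilities $\frac17,\frac27,\frac47$ and receives rewards $1,\frac12,\frac1{20}$. Its mean reward is $\frac{11}{35}$.

Let $U$ be uniform on $[0,1]$. Action 0 pays its reward only if $U<\frac27$, action 1 only if $U<\frac47$, and action 2 always. The expert picks 0 or 1 with a fair coin and asks whether that action pays. It plays that action if so, and plays 2 otherwise. This reproduces the data, yet no imitator earns more than $\frac{10}{35}$.

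The same method applies when only the transition is confounded.

**Corollary 1.** *Suppose $\gamma>0$, all $P(x,s'\mid s)>0$, and $Y=R(S)$ for a nonconstant function $R$. Then there is a compatible model with a two-answer query in which $Y=R(S)$ under every intervention and $\sup_\pi V_\pi(s;M)<V(s)$ for all $s$.*

For such transition data, the sufficient condition $\nu^*\le0$ of [11, Thm. 3] therefore fails whenever the reward family contains a nonconstant function of the state alone.

## 3 Partial Identification with Bounded Information

We next ask when a limit on hidden information does help the imitator. We treat queries first and passive signals second.

### 3.1 Imitation with Bounded Queries

Each converse below provides one policy that works in all compatible models of the stated class.

**Theorem 2.** *Fix $\gamma\in[0,1)$ and $\xi>0$. In each case below there exist a positive $P$, a stationary policy $\pi$ and a state $s$ with the stated property.*

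1. *Given $\beta<1$, every compatible model with information at most $\beta$ satisfies $V_\pi(s;M)>V(s)$.*
2. *Given $k\ge2$, every compatible model with a $k$-answer query satisfies*
$$V_\pi(s;M)\ge\underline V(s)+\Big(\frac H{H+k-2}-\xi\Big)\Delta.$$
3. *Given $\beta\ge0$, every compatible model with information at most $\beta$ satisfies*
$$V_\pi(s;M)\ge\underline V(s)+\Big(\frac H{H+2^\beta-1}-\xi\Big)\Delta.$$

By part 1, one bit is exactly the least information for which the impossibility theorem holds on all positive distributions. By part 2, the constant in Eq. (1) is optimal. By part 3, allowing arbitrary models with $\log_2k$ bits gains no more than allowing one additional answer.

### 3.2 Imitation with Passive Signals

The expert in Example 1 chooses its question privately. A passive signal is more restrictive: it acts as an ordinary latent covariate, whose law may depend on the state.

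**Theorem 3.** *Every positive $P$ has a compatible signal model in which $V_\pi(s;M)<V(s)$ for all $\pi,s$ and the signal has entropy at most two bits at every state. If the overlap is at least $(m-1)^{-m}$ for an integer $m\ge3$, this signal takes at most $m$ values.*

Although the entropy is bounded, the number of values must grow as the overlap shrinks.

**Theorem 4.**

1. *For each $m\ge3$, there is a positive $P$ with overlap at least $(m-1)^{-m}$ such that, in every compatible model with an $(m-1)$-valued signal, some policy strictly beats the expert.*
2. *Fix $\xi\in(0,1)$ and write $L=\ln(1/\varepsilon)$. For all sufficiently small $\varepsilon$, there is a positive $P$ with overlap at least $\varepsilon$ such that the uniform policy strictly beats the expert in every compatible signal model with at most $(1-\xi)L/\ln L$ values.*

Thus exactly $m$ values are needed at overlap $(m-1)^{-m}$. As $\varepsilon\to0$, the number needed is
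$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

## 4 Worked Examples

**Long horizons.** Let $\gamma=0.99$. Two answers make every policy lose. To force half of the worst-case gap on every positive distribution, 102 answers are necessary and sufficient. For nine tenths, the number is 902.

**Large action spaces.** Since $9^{10}>10^9$, a ten-valued signal suffices whenever all propensities are at least $10^{-9}$, even with a billion actions.

## 5 Conclusion

The impossibility of robust imitation in confounded MDPs needs exactly one hidden bit per step. The share of the worst-case gap that $k$ answers can always force is exactly $(k-2)/(k-2+H)$. These statements are sharp over all positive distributions, and a particular distribution may need less. We have not determined the optimal entropy constant for passive signals, which lies between one and two bits.

## References

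[1] A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

[2] E. G. Coffman, M. R. Garey, D. S. Johnson, and R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9(4), 1980.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[4] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9), 1966.

[5] I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3), 2020.

[6] Z. Jiang, L. Wei, and M. Kocaoglu. Approximate causal effect identification under weak confounding. *ICML*, 2023.

[7] S. J. Jun and F. Zincenko. Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255, 2026.

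[8] N. Kallus and A. Zhou. Confounding-robust policy improvement. *NeurIPS*, 2018.

[9] M. Li, J. Zhang, and E. Bareinboim. Confounding robust deep reinforcement learning: A causal approach. arXiv:2510.21110, 2025.

[10] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2), 1990.

[11] K. Ruan, J. Zhang, X. Di, and E. Bareinboim. Causal imitation for Markov decision processes: a partial identification approach. *NeurIPS*, 2024.

[12] J. Zhang, D. Kumor, and E. Bareinboim. Causal imitation learning with unobserved confounders. *NeurIPS*, 2020.

[13] B. Zjawin, E. Wolfe, and R. W. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.

## A Proofs of the Impossibility Results

### A.1 Reduction to One Step

A *scheme* for a distribution $p$ on $\mathcal X$ consists of sets $A_x\subseteq[0,1]$ and a random labelling of $[0,1]$ by actions. The set labelled $x$ must have expected length $p_x$ and lie in $A_x$, up to a null set. It is a *$k$-scheme* if each realization uses at most $k$ labels.

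For a function $\phi$ and a state $s$, write
$$p_x=P(x\mid s),\quad r_x=\mathbb E[Y+\gamma(\phi(S')-\min\phi)\mid s,x],\quad \mu=\sum_xp_xr_x,\quad a=\max_xp_xr_x. \tag{2}$$
Positivity gives $r_x>0$ and $a<\mu$. With $\mathcal B\phi(s)=\mathbb E[Y+\gamma\phi(S')\mid s]$, we have
$$\mathcal B\phi(s)=\gamma\min\phi+\mu,\qquad \mathcal L\phi(s)=\gamma\min\phi+a. \tag{3}$$
Both operators are monotone $\gamma$-contractions in the supremum norm, and $V=\mathcal BV$.

The next lemma uses the device of [9, 11] that sends unobserved probability mass to the worst outcome.

**Lemma 1.** *Let $\kappa\ge0$. Suppose each state $s$ has a $k$-scheme with $\gamma\min\phi+r_x|A_x|\le\phi(s)-\kappa$ for all $x$. Then some compatible model with a $k$-answer query satisfies $V_\pi\le\phi-\kappa H$ for all $\pi$.*

*Proof.* Let $U=(U',U'')$ have independent components, with $U'$ uniform on $[0,1]$. Let $N$ generate the labellings. The expert plays the label of $U'$ in the current state's scheme. Given $N$, this requires a query with at most $k$ answers.

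Fix $s_0\in\arg\min\phi$. Under action $x$ at $s$, if $U'\in A_x$, use $U''$ to draw $(Y,S')$ from $P(\cdot\mid s,x)$. Otherwise return $(0,s_0)$. The expert's action has law $p$, is independent of $U''$, and satisfies $U'\in A_X$ almost surely. Hence the model is compatible.

For an imitator, $U$ is independent of the history and the chosen action. Conditional on these, the mean of $Y+\gamma\phi(S')$ is $\gamma\min\phi+r_x|A_x|\le\phi(s)-\kappa$. Discounting and summing over time gives the claim. ∎

### A.2 Construction of the Schemes

**Lemma 2.** *With the notation of Eq. (2), there is a 2-scheme with $r_x|A_x|<\mu$ for all $x$.*

*Proof.* Suppose first that all $r_x=\mu$. Split the actions into two nonempty groups, and split $[0,1]$ into intervals whose lengths are the group masses. Label each interval by one action from its group, drawn proportionally to $p$. Let $A_x$ be the interval of the group of $x$. Then every $|A_x|<1$.

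Otherwise $B=\{x:r_x\ge\mu\}$ is a nonempty proper subset, and $b=\sum_{x\in B}p_xr_x<\mu$. Choose $x\in B$ with probability $p_xr_x/b$ and give it the interval $A_x=[0,b/r_x]$. Its expected length is $p_x$, and $r_x|A_x|=b<\mu$. Label the remainder by one action outside $B$, drawn independently and proportionally to $p$. For those actions take $A_x=[0,1]$, which suffices because $r_x<\mu$. ∎

The exact constant comes from the following packing lemma. Grouping sorted items into shelves and comparing neighbouring shelves is a classical idea from strip packing [2]. Here the interval must also be filled exactly, using only one extra label.

**Lemma 3.** *Let finitely many items have masses $p_x>0$, capacities $c_x>0$ and weights $w_x=p_x/c_x$. Let $\lambda\in(0,1)$ and let $n\ge1$ be an integer. Suppose*
$$\max_xw_x\le1-\lambda,\qquad\sum_xw_x\le1+(n-1)\lambda. \tag{4}$$
*Then an interval of length $T=\sum_xp_x$ has a random labelling with at most $n+1$ labels per realization, in which the set labelled $x$ has expected length $p_x$ and lies, up to a null set, in a fixed set of length at most $c_x$.*

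*Proof.* We use induction on $n$. Write $p(B)$ and $w(B)$ for sums over a set $B$.

**Step 1: removing an easy set.** Suppose $n\ge2$ and some set $B$ has $w(B)\ge\lambda$ and $p(B)\le\min_Bc$. Reserve an interval of length $p(B)$ and label all of it by one item of $B$, drawn proportionally to $p$. Any remaining items satisfy Eq. (4) with $n-1$, so induction finishes the proof. We may therefore assume that, if $n\ge2$,
$$w(B)\ge\lambda\quad\Longrightarrow\quad p(B)>\min_Bc. \tag{5}$$

**Step 2: shelves.** A *shelf* is a nonempty set $B$ with $w(B)\le1$. By continuity, we can fix $t(B)\in(0,\max_Bc]$ such that
$$\sum_{x\in B}\frac{p_x}{\min\{c_x,t(B)\}}=1. \tag{6}$$
Indeed, the sum diverges as $t\to0$ and equals $w(B)$ at $t=\max_Bc$. Eq. (6) implies $t(B)\ge p(B)$. Put $d(B)=\min\{t(B),\min_Bc\}$. By Eq. (5),
$$d(B)=\min_Bc\qquad\text{if }n\ge2\text{ and }w(B)\ge\lambda. \tag{7}$$

Number the items in nondecreasing order of capacity. A *configuration* divides an initial segment of this order into consecutive shelves $B_1,\dots,B_q$, where $0\le q\le n$ and $w(B_j)\ge\lambda$ for all $j\ge2$.

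Among configurations with $\sum_jt(B_j)\le T$, choose one that maximizes the sum of the last indices of its shelves. The empty configuration qualifies, so this choice exists. Let $F$ be the set of remaining items.

**Step 3: the remaining items have enough capacity.** We claim that if $F\ne\emptyset$, then
$$T-\sum_{j=1}^qd(B_j)<\min_Fc. \tag{8}$$

Let $e_j$ be the first item of $B_j$, and let $e_{q+1}$ be the first item of $F$. Call $B_j$ *blocked* if $w(B_j)+w_{e_{j+1}}>1$. A blocked shelf has weight greater than $\lambda$.

Let $i$ be the largest index of an unblocked shelf. If there is none, set $i=0$ and create an empty set $B_0$. In that case $q<n$. This is clear for $q=0$. For $q\ge1$, the total weight is at least
$$\sum_{j<q}w(B_j)+w(B_q)+w_{e_{q+1}}>(q-1)\lambda+1,$$
so Eq. (4) gives $q<n$.

Move $e_{i+1}$ into $B_i$. Then go through $j=i+1,\dots,q$ in order. Whenever $B_j$ has lost $e_j$ and its weight has fallen below $\lambda$, move $e_{j+1}$ into it. After such a refill its weight is less than $\lambda+(1-\lambda)=1$. Since it was blocked, its weight is also greater than $1-w_{e_j}\ge\lambda$.

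The resulting sets $B'_j$ form a configuration with a larger sum of last indices. By maximality, $\sum_jt(B'_j)>T$. No item of $B'_j$ comes after $e_{j+1}$, so $t(B_j')\le c_{e_{j+1}}$. Hence
$$T<c_{e_{q+1}}+\sum_{j=j_0}^qc_{e_j},$$
where $j_0=1$ if $i=0$, and $j_0=2$ otherwise. If this last sum is nonempty, then $n\ge2$, and each original shelf $B_j$ with $j\ge j_0$ has weight at least $\lambda$. Eq. (7) gives $c_{e_j}=d(B_j)$ for these shelves, which proves Eq. (8).

**Step 4: the labelling.** Give the shelves of the chosen configuration disjoint intervals of lengths $t(B_j)$. For $x\in B_j$, put $\ell_x=\min\{c_x,t(B_j)\}$. In each shelf choose $x$ with probability $p_x/\ell_x$, as Eq. (6) permits. Label the initial segment of length $\ell_x$ of the shelf's interval by $x$. This item has expected length $p_x$ and stays in a fixed set of length $\ell_x\le c_x$.

The unlabelled set has expected length $p(F)$. If $F$ is empty, it is null and may take any label already used. Otherwise label it by one item of $F$, drawn independently and proportionally to $p$. It always avoids the initial segment of length $d(B_j)$ of each shelf's interval. By Eq. (8), it lies in a fixed set shorter than $\min_Fc$. At most $q+1\le n+1$ labels are used. ∎

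### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $k=2$, take $\phi=V$. Lemma 2, Eq. (3) and finiteness give the hypothesis of Lemma 1 with some $\kappa>0$. Thus $V_\pi<V\le\underline V+\Delta$.

For $k\ge3$, put $n=k-1$ and $\delta=1/n$. Let $\phi$ be the fixed point of $\delta\mathcal B+(1-\delta)\mathcal L$. Since $\mathcal L<\mathcal B$ pointwise, monotonicity gives $\underline V\le\phi\le V$, and then $\phi<\mathcal B\phi\le V$.

Let $e=\max_s(\phi(s)-\underline V(s))$. From $\phi\le\delta V+(1-\delta)(\underline V+\gamma e)$ we obtain $e\le\delta\Delta+(1-\delta)\gamma e$. Therefore
$$e\le\frac{\delta}{1-\gamma+\gamma\delta}\,\Delta=\frac H{H+k-2}\,\Delta.$$

It remains to construct a model with $V_\pi\le\phi$. At each state, Eq. (3) gives $\phi(s)=\gamma\min\phi+v$, where $v=a+(\mu-a)/n$. (This has the form of Graham's scheduling bound [4].) Set $c_x=v/r_x$ and $\lambda=1-a/v\in(0,1)$. Then
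$$\max_xw_x=\frac av=1-\lambda,\qquad\sum_xw_x=\frac\mu v=1+(n-1)\lambda.$$
Lemma 3 yields a $k$-scheme with $r_x|A_x|\le v$. Lemma 1 with $\kappa=0$ completes the proof. ∎

*Proof of Corollary 1.* The function $V$ is nonconstant, since otherwise $R=(1-\gamma)V$ would be constant. Hence $r_x=\gamma\,\mathbb E[V(S')-\min V\mid s,x]>0$, and
$$V(s)=R(s)+\gamma\min V+\sum_xp_xr_x.$$
Lemma 2 uses only that $p_x,r_x>0$, so it applies to these numbers. Use the construction of Lemma 1 with $\phi=V$ and the fallback outcome $(R(s),s_0)$. Under any action, the mean of $Y+\gamma V(S')$ is $R(s)+\gamma\min V+r_x|A_x|<V(s)$. Finiteness gives a uniform margin, and the same summation applies. ∎

### A.4 Proof of Theorem 3

Take $\phi=V$ in Eq. (2) and fix a state. Process the actions in nondecreasing order of $r_x$. Add $x$ to the current block $B$ if $r_x(p(B)+p_x)<\mu$, and otherwise start a new block with $x$. A singleton always satisfies $r_xp_x<\mu$. Thus, if block $j$ has mass $P_j$, each of its actions satisfies $r_xP_j<\mu$.

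Split $[0,1]$ into intervals of lengths $P_j$, and let $Z$ be the index of the interval containing $U'$. The expert draws an action from block $Z$ proportionally to $p$. This is a signal, and Lemma 1 gives $V_\pi<V$.

Let $b_j$ be the sum of $p_xr_x$ over block $j$, and let $\rho_j=b_j/P_j$. The $\rho_j$ are nondecreasing, and $\sum_jb_j=\mu$. The rule for opening block $j+1$ implies $\rho_{j+1}(P_j+P_{j+1})\ge\mu$, that is,
$$\rho_{j+1}P_j\ge\mu-b_{j+1}. \tag{9}$$

**Entropy.** Summing Eq. (9) over $j<l$ gives
$$(l-1)\mu\le\rho_l\sum_{j<l}P_j+\sum_{j\le l}b_j.$$
Multiply by $P_l$ and sum over $l$:
$$\mu\,\mathbb E[Z-1]\le\sum_{j<l}b_lP_j+\sum_{j\le l}b_jP_l=\mu.$$
So $\mathbb E[Z]\le2$. Gibbs' inequality against the distribution $(2^{-j})_{j\ge1}$ bounds the entropy by $\mathbb E[Z]$.

**Cardinality.** Suppose there are at least $m+1$ blocks. By Eq. (9),
$$\frac{P_1}{P_{m+1}}\ge\prod_{j=2}^{m+1}\frac{\mu-b_j}{b_j}\ge(m-1)^m.$$
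For the last step, bound $\mu-b_j$ below by the sum of the other $m-1$ terms among $b_2,\dots,b_{m+1}$, and apply the AM–GM inequality. Since $P_1<1$, we get $P_{m+1}<(m-1)^{-m}$. This contradicts the overlap assumption. ∎

## B Proofs of the Converse Results

### B.1 Proof of Theorem 2

**Part 1.** Choose $\eta\in(0,\frac12)$ with $1-h(\eta)>\beta$. Use one state and a fair binary action. Let $Y=X$ with probability $1-\eta$, and $Y=1-X$ otherwise. The expert's mean reward is $\frac12$. Let $\pi$ always play 1.

In a compatible model, put $D=\mathbb 1\{f_Y(s,1,U)=1\}$. Then $\Pr(X=1,D=1)=(1-\eta)/2$ and $\Pr(X=1,D=0)=\eta/2$. If $\pi$ earned at most $\frac12$ per step, we would have $\Pr(D=1)\le\frac12$, and hence $\Pr(X\ne D)\le\eta$. Fano's inequality would then give $I(X;U)\ge1-h(\eta)>\beta$.

**A common instance for parts 2 and 3.** Use states $s,\mathrm{lo},\mathrm{hi}$, actions $1,\dots,2K$, and parameters $\tau,y\in(0,1]$. Define $P_0$ as follows.

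- At $s$, with probability $\tau$, the action is uniform on $\{1,\dots,K\}$ and $(Y,S')=(1,\mathrm{hi})$. Otherwise it is uniform on the other $K$ actions and $(Y,S')=(0,\mathrm{lo})$.
- At $\mathrm{lo}$, the action is 1 and the outcome is $(y,\mathrm{lo})$.
- At $\mathrm{hi}$, the action is 1 and the outcome is $(1,\mathrm{hi})$.

Let $P$ be the mixture of $P_0$, with weight $1-\eta$, and the uniform law on $\mathcal X\times\{0,y,1\}\times\mathcal S$. Let $\pi$ play uniformly on $\{1,\dots,K\}$ at $s$, and play 1 elsewhere. Below, $o(1)$ refers to $\eta\to0$ with the other parameters fixed, uniformly over models.

In a compatible model, let $E_x$ be the set of $u$ for which action $x$ at $s$ yields $(1,\mathrm{hi})$. Put
$$t_x=\Pr(U\in E_x),\qquad t=\frac1K\sum_{x\le K}t_x,\qquad\theta(t)=\frac t{1-\gamma+\gamma t}.$$
The function $\theta$ is increasing. Suppose for now that $t\ge t_0-o(1)$ and $y\ge\theta(t_0)$, for some $t_0\in(0,1]$.

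Compatibility gives $V_\pi(\mathrm{hi})\ge(1-\eta)(1+\gamma V_\pi(\mathrm{hi}))$, so $V_\pi(\mathrm{hi})\ge H-o(1)$. Similarly, $V_\pi(\mathrm{lo})\ge yH-o(1)$. If $s$ minimizes $V_\pi$, then
$$V_\pi(s)\ge t(1+\gamma V_\pi(\mathrm{hi}))+(1-t)\gamma V_\pi(s).$$
If it does not, then $V_\pi(s)\ge yH-o(1)$. In both cases, $V_\pi(s)\ge\theta(t_0)H-o(1)$.

Since $P(x\mid s)\le1/K$, we have $\underline V(s)\le H/K+\gamma\underline V(s)$, so $0\le\underline V(s)\le H^2/K$. The equation for $\underline V$ also gives $\underline V(\mathrm{hi})\ge H-o(1)$ and $\underline V(\mathrm{lo})\ge yH-o(1)$. The expert's values at $s,\mathrm{lo},\mathrm{hi}$ tend to $(\tau+(1-\tau)\gamma y)H$, $yH$ and $H$. For $K>H/\theta(t_0)$, it follows that
$$\frac{V_\pi(s)-\underline V(s)}\Delta\ge\frac{\theta(t_0)-H/K}{\tau+(1-\tau)\gamma y}-o(1). \tag{10}$$

**Part 2.** We use a counting argument familiar from maximal leakage [5]. Let $\ell_x$ be the probability that $x$ belongs to $\{f_X(s,z,N):1\le z\le k\}$. Then $\sum_x\ell_x\le k$ and $\ell_x\ge P(x\mid s)$, so
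$$\sum_{x\le K}\ell_x\le k-(1-\eta)(1-\tau).$$
For $x\le K$, independence of $N$ and $U$ gives
$$(1-\eta)\tau/K\le\Pr(X=x,U\in E_x)\le\ell_xt_x.$$
By Cauchy–Schwarz, $t\ge(1-\eta)\tau/\sum_{x\le K}\ell_x$. We may therefore take $t_0=\tau/(k-1+\tau)$ and $y=\theta(t_0)$.

As $\tau\to0$, we have $y/\tau\to H/(k-1)$, and hence
$$\frac y{\tau+(1-\tau)\gamma y}\longrightarrow\frac H{k-1+\gamma H}=\frac H{H+k-2}.$$
Choose $\tau$ small, then $K$ large, then $\eta$ small in Eq. (10).

**Part 3.** Take $\tau=y=1$ and $\eta<\frac12$. The event $\{X\le K,\ U\in E_X\}$ has probability at least $1-\eta$ under the joint law of $(X,U)$ at $s$. It has probability at most $t$ under the product of the marginals. Data processing gives
$$\beta\ge(1-\eta)\log_2(1/t)-h(\eta).$$
So we may take $t_0=2^{-\beta}$, for which $\theta(t_0)=H/(H+2^\beta-1)$. Choose $K$ large and then $\eta$ small in Eq. (10). ∎

### B.2 Proof of Theorem 4

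Both instances have one state. Given probabilities $p_j>0$ and rewards $r_j\in[0,1]$, let $X\sim p$. Let $Y=r_X$ with probability $1-\eta$, and otherwise let $Y$ be uniform on $\{0,1\}\cup\{r_j\}_j$. As $\eta\to0$, the expert's mean reward tends to $\mu=\sum_jp_jr_j$.

For a compatible signal model, put $q_z=\Pr(Z=z)$, $\sigma_{jz}=\Pr(X=j\mid z)$ and $R_{jz}=\mathbb E[f_Y(s,j,U)\mid z]$. Action $j$ earns $v_j=\sum_zq_zR_{jz}$. Since $X$ and $U$ are independent given $Z$,
$$\sum_zq_z\sigma_{jz}=p_j,\qquad\sum_{j,z}q_z\sigma_{jz}|R_{jz}-r_j|\le\mathbb E|Y-r_X|\le\eta.$$
For a fixed number of signal values, the arrays $(q,\sigma,R)$ satisfying these constraints form compact sets that decrease to the set for $\eta=0$. It therefore suffices to prove the required strict inequalities at $\eta=0$, since they then hold uniformly for small $\eta>0$.

At $\eta=0$, put $D_j=\{z:q_z\sigma_{jz}>0\}$. Then $R_{jz}=r_j$ on $D_j$, so
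$$v_j\ge r_j\,q(D_j),\qquad q\Big(\bigcup_{j\in J}D_j\Big)\ge\sum_{j\in J}p_j\quad\text{for every }J. \tag{11}$$

**Part 1.** Let $n=m-1$. Use actions $0,\dots,n$ with $p_j\propto n^j$, $r_j=n^{-j}$ for $j<n$, and $r_n=0$. The overlap is $p_0>n^{-(n+1)}=(m-1)^{-m}$, and $\mu=np_0$.

Suppose all $v_j\le\mu$. Eq. (11) gives $q(D_j)\le p_{j+1}$ for $j<n$. For every $j=0,\dots,n$, it follows that
$$q\Big(\bigcup_{i<j}D_i\Big)\le\sum_{i=1}^jp_i<\sum_{i=0}^jp_i\le q\Big(\bigcup_{i\le j}D_i\Big).$$
Each $D_j$ thus contributes a new value, so the signal has at least $n+1=m$ values. With fewer values, $\max_jv_j>\mu$.

**Part 2.** Let $K=\lfloor L/\ln L\rfloor$. Use actions $0,\dots,K-1$ with $p_j\propto L^j$ and $r_j=L^{-j}$. For large $L$, the overlap is $p_0\ge L^{-K}\ge\varepsilon$, and $\mu=Kp_0$.

Suppose the signal has $m\le(1-\xi)L/\ln L$ values. At least $K-m$ indices $j$ satisfy $D_j\subseteq\bigcup_{i<j}D_i$. For each of them, Eq. (11) gives $p_j\le\sum_{i<j}L^iv_i$, or equivalently $p_0\le\sum_{i<j}L^{i-j}v_i$. Summing over these indices yields $(K-m)p_0\le\sum_iv_i/(L-1)$. The uniform policy therefore earns
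$$\frac1K\sum_iv_i\ge\frac{(K-m)(L-1)}{K^2}\,\mu\ge(\xi-o(1))(\ln L)\,\mu$$
as $L\to\infty$. This exceeds $\mu$ for all sufficiently small $\varepsilon$. ∎
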